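# Sharp bounds on the gain from a wider precision window in disorder detection for Markov sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence changes its transition law at an unobservable geometric moment with mean $1/q$. Let $V_d$ be the maximal probability of stopping within distance $d$ of this moment. We study how far this value can be improved by relaxing the precision from $d$ to $D>d$. Every model satisfies $V_d\ge\frac13q^{1-1/k}V_D$, where $k=\lceil (D+1)/(d+1)\rceil$. For fixed $d,D$ and $q\to0$ the exponent is optimal, and we find the asymptotically best constant. For independent observations the corresponding exponent is $1-(d+1)/(D+1)$. For all $q,d,D$ we find exactly the least $V_d$ compatible with $V_D=1$, together with an extremal chain. The possible vectors $(V_0,\dots,V_M)$ are characterized up to factors independent of $q$.

## 1. Introduction

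The subject of this paper is the disorder problem with the probability maximizing criterion. A sequence $X_0,X_1,\dots$ is observed on-line. It follows one Markov transition law before a geometric moment $\theta$ and another from that moment on. An alarm $\tau$ is successful if $|\theta-\tau|\le d$. Bayesian disorder detection goes back to Shiryaev [9], and this criterion is due to Bojdecki [1].

The precision $d$ is chosen by the user, for instance as the time in which a fault of a production line must be noticed. It is natural to ask how much can be gained by replacing $d$ with some $D>d$. For a retrospective estimator the gain is at most the factor $\lceil(2D+1)/(2d+1)\rceil$, because a long window can be covered by short ones. The argument fails for stopping times, since an alarm cannot be moved into the past.

Earlier work mostly describes the optimal rule for one model and one window. Bojdecki [1] considered independent observations. Sarnowski and Szajowski [8] obtained the optimal rule and its value $V_d$ for Markov sequences, and asymmetric windows were added in [6]. Versions with a false alarm constraint were studied by Pollak and Krieger [7] and Moustakides [4], and for longer windows and independent data by Tajer and Heydari [10]. Muravlev, Shiryaev and Zhitlukhin [5] treat fractional Brownian motion. We know of no earlier sharp comparison between the values for two precisions, apart from $V_d\le V_D$.

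Our results are such comparisons for the model of [8]. Like prophet inequalities (see Hill and Kertz [3]), they hold uniformly over the laws of the observations. They also separate that model from Bojdecki's. For fixed $d$ and $q\to0$, one additional step of tolerance can multiply the value by $(1+o(1))/\sqrt{(d+1)q}$ for Markov sequences, but only by a factor of order $q^{-1/(d+2)}$ for independent ones.

Section 2 states the problem and Section 3 contains the theorems. Section 4 works out the case $d=0$. Auxiliary facts on posterior probabilities and recurrences are collected in the appendix.

## 2. Formulation of the problem

A *model* consists of a state space, an initial state $X_0=x$, and two transition densities $f^0,f^1$ with respect to a $\sigma$-finite measure. The densities may vanish. The disorder moment has the distribution
$$\mathbf P(\theta=j)=p^{j-1}q,\qquad q=1-p\in(0,1),\quad j=1,2,\dots$$
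Given $\theta$ and the past, $X_n$ has density $f^0_{X_{n-1}}$ if $n<\theta$, and $f^1_{X_{n-1}}$ if $n\ge\theta$. The model is *independent* if neither density depends on the previous state.

Stopping times refer to $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and are regarded as functions of the trajectory. The value $\infty$ counts as a failure. Put
$$V_d=\sup_\tau\mathbf P(|\theta-\tau|\le d),\qquad U_d=\sup_\tau\mathbf P(0\le\tau-\theta\le d).$$
The first supremum is attained ([8, Lemma 1], whose proof does not use positivity of the densities). The rule $\tau=d+1$ and the lack of memory of $\theta$ give
$$V_d\ge\kappa_0:=1-p^{2d+1}\ge q,\qquad U_D\le V_D\le U_D+1-p^D.\tag{1}$$

Fix integers $0\le d<D$. We look for
$$K=\inf V_d/V_D,$$
where the infimum is over all models with the given $q$. The infimum over independent models is denoted by $K^{\rm ind}$. We also look for the least $V_d$ among models with $V_D=1$.

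The answers use the following notation:
$$a=d+1,\qquad k=\Big\lceil\frac{D+1}{a}\Big\rceil\ge2,\qquad N=\binom{ka-D+k-2}{k-1}.$$
Sequences are extended by zero to negative indices. For $\kappa\in[\kappa_0,1]$ and a sequence $z$ let
$$r_i=\frac{\kappa-1+p^{d+i}}q,\qquad \Delta_j(z)=\sum_{l=j-d}^jz_l-\kappa\sum_{l=0}^jz_l .$$
Then
$$\kappa/q\ge r_0\ge\dots\ge r_d\ge p^{2d},\qquad r_i+1-\kappa=p\,r_{i-1}.\tag{2}$$
Define $w=w(\kappa)$ by
$$w_0=1,\qquad r_{(d-j)^+}\,w_{j+1}=\Delta_j(w),\quad j\ge0,\tag{3}$$
and put
$$\kappa^*=\min\{\kappa\in[\kappa_0,1]:\ \min(w_1,\dots,w_{D+1})\le0\}.$$
The minimum exists, because each $w_j$ is continuous in $\kappa$ and $w_1(1)=0$.

## 3. Solution of the problem

Write $\pi_n(j)=\mathbf P(\theta=j\mid\mathcal F_n)$, which is zero for $j\le0$, and $\rho_n=\mathbf P(\theta>n\mid\mathcal F_n)$. For $0\le i\le d$ let
$$G_{n,i}=\mathbf P(|\theta-n-i|\le d\mid\mathcal F_n).$$
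This is the payoff for deciding at time $n$ to stop $i$ steps later. By Lemma A.1(i),
$$G_{n,i}=\sum_{j=n+i-d}^n\pi_n(j)+(1-p^{d+i})\rho_n=\kappa\rho_n+\sum_{j=n+i-d}^n\pi_n(j)-r_i\pi_n(n+1).\tag{4}$$

We begin with the family of chains which supplies our examples. Let $1\le J\le\infty$. Suppose that $w_0=1$, that $w_j>0$ and $w_{j+1}\le pw_j$ for $j<J$, and that $w_J=0$ if $J$ is finite. The *run chain* with weights $w$ starts at $0$ and moves from a state $j<J$ as follows.

- Before the change it goes to $j+1$ with probability $w_{j+1}/(pw_j)$, and to $0$ otherwise.
- After the change it goes to $j+1$.

If $J$ is finite, this state is absorbing under both laws.

**Lemma 1.** *For a run chain, $V_d=\sup_jg_j$, where $j$ ranges over the states and*
$$g_j=\frac{\sum_{l=j-d-1}^{j-1}w_l+(1-p^d)w_j/q}{\sum_{l=0}^{j-1}w_l+w_j/q}.$$
*If $J\le D+1$, then $U_D=1$.*

*Proof.* Suppose that $X_n=j$ and that $J$ was not visited before time $n$. Then $X_{n-j}=0$, and hence $\theta>n-j$. For $0\le l\le j$, the probability $\pi_n(n-j+1+l)$ is proportional to $p^l\prod_{i<l}w_{i+1}/(pw_i)=w_l$. Since $\rho_n=\pi_n(n+1)/q$, we get $G_{n,0}=g_j$.

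After absorption the posterior is constant and concentrated on the past, so the payoff cannot grow. Every state is visited almost surely, which proves the formula. Finally, a finite $J$ is first visited between the times $\theta$ and $\theta+J-1$. ∎

**Lemma 2.** *There is a run chain with at most $D+2$ states for which $U_D=1$ and $V_d\le\kappa^*$.*

*Proof.* Take $\kappa=\kappa^*$ in (3), and let $J\le D+1$ be the first index with $w_J\le0$. By (2), $w_1=(1-\kappa)/r_d\le p$. For $1\le j\le d$,
$$r_{d-j}w_{j+1}=(r_{d-j+1}+1-\kappa)w_j=p\,r_{d-j}w_j .$$
For $d<j<J$, subtracting consecutive equations in (3) gives
$$r_0(w_{j+1}-pw_j)=p^dw_j-w_{j-d-1},$$
which is nonpositive by induction. After replacing $w_J$ by $0$ we therefore have the weights of a run chain.

The inequality $g_j\le\kappa$ is equivalent to $\Delta_{j-1}(w)\le r_0w_j$, with $\Delta_{-1}=0$. For $j<J$ it follows from (2) and (3). For $j=J$ it holds because $\Delta_{J-1}(w)\le0$. Lemma 1 completes the proof. ∎

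The lower bounds come from the linear system dual to (3). Put $i(t)=(t+d-D)^+$. A *$\kappa$-certificate* is a sequence with $y_0=1$, $y_1,\dots,y_D\ge0$ and $y_t=0$ for $t>D$, such that
$$r_{i(t+1)}\,y_{t+1}\le\Delta_t(y),\qquad 0\le t\le D.\tag{5}$$
Let $Y_t=y_0+\dots+y_t$ and $h_t=y_t/Y_t$. The certificate is *regular* if $h$ is nonincreasing.

The map $\Delta$ is a convolution. Hence any sequences $y,z$ with $y_{D+1}=z_{D+1}=0$ satisfy
$$\sum_{t=0}^Dy_t\big[\Delta_{D-t}(z)-r_{i(t)}z_{D-t+1}\big]=\sum_{t=0}^Dz_{D-t}\big[\Delta_t(y)-r_{i(t+1)}y_{t+1}\big].\tag{6}$$

**Lemma 3.** *If $\kappa_0\le\kappa<\kappa^*$, then the sequence defined by $y_0=1$ and equality in (5) for $t<D$ is a $\kappa$-certificate.*

*Proof.* Otherwise let $t\le D$ be the first index with $\Delta_t(y)<0$. Then $y_0,\dots,y_t\ge0$. Replace all later terms by zero, so that $\Delta_s(y)\le\Delta_t(y)<0$ for $s\ge t$.

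Since $\kappa<\kappa^*$, the numbers $w_0,\dots,w_{D+1}$ from (3) are positive. Apply (6) with $z=(w_0,\dots,w_D,0)$. The right side is negative. By (3), the left side equals $r_0w_{D+1}>0$, a contradiction. ∎

**Lemma 4.** *If a $\kappa$-certificate exists, then every model with $V_D=1$ has $V_d\ge\kappa$.*

*Proof.* Let $\tau$ attain $V_D=1$. It is finite almost surely. On $\{\tau=n\}$ the posterior is almost surely concentrated on $[n-D,n+D]$, and so $\rho_n=0$ by Lemma A.1(i). Put $z_l=\pi_n(n-D+l)$. This vanishes for $l<0$ and for $l=D+1$.

By (5), the right side of (6) is nonnegative. On the left side, the brackets with $t>n$ vanish. For $t\le n$, formula (4) and Lemma A.1(ii) show that the bracket equals
$$c_{n-t,n}\,(G_{n-t,i(t)}-\kappa),\qquad\text{where } c_{n-t,n}\ge0,\quad c_{n,n}=1.$$
As $y_0=1$, we must have $G_{m,i}\ge\kappa$ for some $m\le n$ and $i\le d$.

Thus $\sigma=\inf\{m:\max_{i\le d}G_{m,i}\ge\kappa\}$ is finite almost surely. Stopping at $\sigma+i$, with $i$ the least maximizer, succeeds with probability at least $\kappa$. ∎

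If the rule for the wide window can fail, the posterior at its alarm need not be concentrated on that window, and this argument breaks down. The next lemma replaces it. In effect, at each step we commit to an alarm with a probability determined by the law of the time remaining until $\tau$, computed as if the change had already occurred.

**Lemma 5.** *Suppose that a regular $\kappa$-certificate exists. Let $e\ge0$ be an integer with $\kappa(1-p^e)\le1-p^d$. Then, in every model and for every stopping time $\tau$,*
$$V_d\ge\kappa\,\mathbf P(-e\le\tau-\theta\le D).$$
*In particular, $V_d\ge\kappa U_D$.*

*Proof.* For $0\le m\le d$ and $t\ge0$ put
$$A_m(t)=\mathbb I_{\{m\ge i(t)\}}\Big(1-\frac{Y_{t-m-1}}{Y_t}\Big)=\mathbb I_{\{m\ge i(t)\}}\Big(1-\prod_{s=(t-m)^+}^t(1-h_s)\Big),$$
and let $A_{-1}=0$. We have $A_m(0)=1$, and regularity makes $A_m$ nonincreasing. The condition $m\ge i(t)$ means $t-m\le D-d$. Therefore
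$$A_m(t)=h_t\,\mathbb I_{\{m\ge i(t)\}}+(1-h_t)A_{m-1}(t-1),\qquad t\ge1.\tag{7}$$

Let $\varphi(t)=r_{i(t)}h_t/(1-h_t)$ for $1\le t\le D$, and $\varphi(t)=0$ for $t>D$. This function is nonincreasing by (2) and regularity. Moreover,
$$\varphi(t)\le A_d(t-1)-\kappa\,\mathbb I_{\{t\le D+1\}},\qquad t\ge1.\tag{8}$$
For $t\le D+1$ this is (5) at $t-1$, divided by $Y_{t-1}$. For larger $t$ both sides vanish.

By truncation we may assume that $\tau$ is bounded. Define
$$S_n=\operatorname*{ess\,sup}_{\sigma\ge n}\mathbf P(|\theta-\sigma|\le d\mid\mathcal F_n),\qquad u_n=\mathbf P(-e\le\tau-\theta\le D,\ \theta>n\mid\mathcal F_n),$$
and $s_n=S_n-\kappa u_n$. The Snell envelope $S_n$ is a supermartingale, and $S_n\ge G_{n,i}$. Let $\mathbf E^1_n$ denote integration over $X_{n+1},X_{n+2},\dots$ with the transition density $f^1$, the earlier observations being fixed. We prove by backward induction that
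$$s_n\ge\sum_{m=0}^d\pi_n(n-d+m)\,\mathbf E^1_nA_m(\tau-n)\quad\text{on }\{\tau\ge n\}.\tag{9}$$
For $n=0$ the right side is zero, so (9) gives the assertion.

Write $x_m=\pi_n(n-d+m)$. On $\{\tau=n\}$ we have $u_n=(1-p^e)\rho_n$. Then (9) follows from $S_n\ge G_{n,0}$ and the assumption on $e$. This also starts the induction.

On $\{\tau>n\}$ put $T=\tau-n$. By Lemma A.1(iii),
$$u_n-\mathbf E(u_{n+1}\mid\mathcal F_n)=\pi_n(n+1)\,\mathbf E^1_n\mathbb I_{\{T\le D+1\}} .$$
The same lemma and the induction hypothesis give
$$\mathbf E(s_{n+1}\mid\mathcal F_n)\ge\sum_{m=0}^dx_m\mathbf E^1_nA_{m-1}(T-1)+\pi_n(n+1)\,\mathbf E^1_nA_d(T-1).$$
Using the supermartingale property and (8), we obtain
$$s_n\ge\mathbf E^1_n\Psi(T),\qquad \Psi(t)=\sum_{m=0}^dx_mA_{m-1}(t-1)+\pi_n(n+1)\varphi(t).$$
On the other hand, (4) and $u_n\le\rho_n$ show that for $1\le t\le D$,
$$s_n\ge\Phi(t):=\sum_{m=i(t)}^dx_m-r_{i(t)}\pi_n(n+1).$$
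Put $\Phi(t)=0$ for $t>D$, where $h_t=0$.

The function $\Psi$ is nonincreasing and $1-h$ is nondecreasing. By Chebyshev's inequality for oppositely ordered functions [2], the covariance of $\Psi(T)$ and $1-h_T$ is nonpositive. Hence
$$\mathbf E^1_n\big[h_T\Phi(T)+(1-h_T)\Psi(T)\big]\le s_n\mathbf E^1_nh_T+\mathbf E^1_n(1-h_T)\,\mathbf E^1_n\Psi(T)\le s_n .$$
In the bracket on the left, the terms with $\pi_n(n+1)$ cancel by the definition of $\varphi$. By (7), what remains is $\sum_mx_mA_m(T)$. This proves (9). ∎

We can now state the main result.

**Theorem 1.** *Let $0\le d<D$.*

*(a) For every $q$, the minimum of $V_d$ over models with $V_D=1$ equals $\kappa^*$. It is attained by a chain with at most $D+2$ states and $U_D=1$.*

*(b) For every $q$, $\ \frac13q^{1-1/k}\le K\le\kappa^*$.*

*(c) For fixed $d,D$ and $q\to0$,*
$$K\sim\kappa^*\sim N^{1/k}q^{1-1/k}.$$

*(d) If $d=0$, then for every $q$ the minimum of $V_0/U_D$ over all models equals $\kappa^*$. If $d\ge1$ and $D\ge2d+1$, then $K=\kappa^*$ for all $q$ below some $q_0(d,D)>0$.*

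*Proof.* Part (a). Lemma 2 gives the chain. If $\kappa^*=\kappa_0$, the lower bound is (1). Otherwise apply Lemmas 3 and 4 and let $\kappa\uparrow\kappa^*$.

Part (b). The upper bound follows from (a). Put $\lambda=q^{1/k}$ and $\kappa=\lambda^{k-1}/2=q/(2\lambda)$. By (1), we may assume $\kappa>\kappa_0$.

This forces $\lambda\le1/(a+1)$. Indeed, otherwise
$$\kappa\le\tfrac12\min\{1,(a+1)q\}\le1-p^a\le\kappa_0,$$
because $1-(1-q)^a$ is concave, increasing, and at least $1/2$ at $q=1/(a+1)$.

Let $y_t=\lambda^{\lceil t/a\rceil}$ for $0\le t\le(k-1)a$, and $y_t=0$ afterwards. Then $Y_t\le1+a\lambda/(1-\lambda)\le2$. For $t\le D$ and $m=\lceil(t+1)/a\rceil$, the interval $[t-d,t]$ contains $(m-1)a$. Thus
$$\Delta_t(y)\ge\lambda^{m-1}-\lambda^{k-1}.$$
If $m=k$, then $y_{t+1}=0$ and (5) holds. If $m<k$, the right side is at least $\lambda^{m-1}/2=(\kappa/q)y_{t+1}$, and (5) holds by (2). The certificate is regular because $y$ is nonincreasing.

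Lemma 5 gives $U_D\le2\lambda^{1-k}V_d$. Also $1-p^D\le k(1-p^a)\le kV_d$, and $k\le2^{k-1}\le\lambda^{1-k}$. By (1), $V_D\le3\lambda^{1-k}V_d$.

Part (c). Fix $\xi>0$, let $\kappa=\xi^{1/k}q^{1-1/k}$, and take $q$ small. If $\xi>N$, then $w_{D+1}<0$ by Lemma A.3, so $\kappa^*\le\kappa$.

If $\xi<N$, consider the solution of $y_0=1$, $r_0y_{t+1}=\Delta_t(y)$. By Lemma A.3 it is positive up to the index $D+1$. Its terms up to $D$ form a certificate by (2), which is regular by Lemma A.2. Lemma 5 and (1) give $V_D\le(1/\kappa+D)V_d$. Hence $K\ge(1-o(1))\kappa$. It remains to use $K\le\kappa^*$ and to let $\xi\to N$ from both sides.

Part (d). The upper bounds follow from (a). For $d=0$ we have $i(t)=0$ for all $t\le D$, so the certificates of Lemma 3 are regular by Lemma A.2. Lemma 5 gives $V_0\ge\kappa^*U_D$ when $\kappa^*>\kappa_0$, and (1) gives it otherwise.

Now let $d\ge1$ and $D\ge2d+1$. Let $q\to0$ and choose any $\kappa=\kappa(q)\in[\kappa^*-q,\kappa^*)$. By (c), Lemma A.3 applies with $\xi=N$ to the certificate of Lemma 3. For $t\le d+1$ we have $i(t)=0$, so $h_0\ge\dots\ge h_{d+1}$ by Lemma A.2.

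For $d+1\le t<D$, the limit in Lemma A.3 at the index $t$ is positive. In the notation of that lemma, $y_{t+1}/y_t$ tends to $0$ if $k_{t+1}>k_t$. It tends to a number less than $1$ if $k_{t+1}=k_t\ge2$. So the certificate is regular for small $q$. As the choice of $\kappa(q)$ was arbitrary, this holds simultaneously for all $\kappa\in[\kappa^*-q,\kappa^*)$.

For small $q$ we also have $\kappa(1-p^D)\le\kappa Dq\le q\le1-p^d$. Apply Lemma 5 with $e=D$ and let $\kappa\uparrow\kappa^*$. ∎

For the remaining parameters we do not determine $K$ exactly.

The zeros in the transition matrices of the extremal chain are not essential. Mix both laws with the uniform law, giving the latter weight $\varepsilon$. By coupling, each value $V_m$ changes by at most $\varepsilon\,\mathbf E(\theta+m)$. Strictly positive matrices therefore come arbitrarily close to the ratio $\kappa^*$.

The next theorem shows that, for small $q$, independent observations cannot reach this ratio.

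**Theorem 2.** *Fix $0\le d<D$. Put $\alpha=(d+1)/(D+1)$ and $\beta=\alpha^\alpha(1-\alpha)^{1-\alpha}$. Then*
$$K^{\rm ind}\sim q^{1-\alpha}/\beta\qquad\text{as }q\to0.$$

*Proof.* Write $b=D+1$. Note that $\beta=\max_{s>0}s^{1-\alpha}/(1+s)$, with the maximum at $\xi=(1-\alpha)/\alpha$.

For the upper bound let $L=(\xi/q)^{1/b}$. Take binary observations which equal $1$ with probability $1/L$ before the change and with probability one after it. The current number of consecutive ones generates the same filtration. It is the run chain with $w_j=(p/L)^j$. Lemma 1 gives
$$V_d\le q\Big(d+\sum_{m=1}^a(L/p)^m\Big)\sim\xi^\alpha q^{1-\alpha},\qquad V_D\ge\frac1{1+w_b/q}\to\frac\xi{1+\xi}.$$
Hence $K^{\rm ind}\le(1+o(1))q^{1-\alpha}/\beta$.

For the lower bound fix $\eta>0$, assume $p\ge1/2$, and take any independent model. Below, $C$ denotes constants depending only on $D$ and $\eta$. Let $\mathbf P^i$ be the law of an i.i.d. sample from $f^i$, and let $\Lambda_m$ be the likelihood ratio of $m$ observations, possibly infinite. Put $H=(1+\eta)V_d/q\ge1$ and $\varepsilon_m=\mathbf P^1(\Lambda_m>H)$. Then $\mathbf P^0(\Lambda_m>H)\le\varepsilon_m/H$.

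For $m\le a$, cut the observations into blocks of length $m$. Stop at the end of the first block whose likelihood ratio exceeds $H$. Counting only changes at the beginning of a block, we get
$$V_d\ge\sum_{j\ge0}qp^{jm}(1-\varepsilon_m/H)^j\varepsilon_m\ge\frac{q\varepsilon_m}{mq+\varepsilon_m/H}.$$
This yields $\varepsilon_m\le m(1+1/\eta)V_d$.

For $m>a$, the likelihood ratios of the $m$ cyclic intervals of length $a$ in $\{1,\dots,m\}$ have product $\Lambda_m^a$. Therefore $\mathbf P^1(\Lambda_m>H^{m/a})\le m\varepsilon_a$. With $H_m=H^{\max(1,m/a)}$ we conclude that
$$\mathbf P^1(\Lambda_m>H_m)\le CV_d,\qquad1\le m\le b.$$

Let $\tau$ be any stopping time. Splitting according to the likelihood ratio of the last $m$ observations gives
$$\mathbf P(\tau-\theta=m-1)\le\sum_{n\ge m}qp^{n-m}\big[CV_d+H_m\mathbf P^0(\tau=n)\big]\le CV_d+qp^{-b}H_m\mathbf P(\tau<\theta).$$
Thus $u=\mathbf P(0\le\tau-\theta\le D)$ satisfies $u\le CV_d+s(1-u)$, where $s=qp^{-b}\sum_{m=1}^bH_m$. It follows that $U_D\le CV_d+s/(1+s)$.

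For $m<b$ we have $H_m\le H^{(b-1)/a}$. Hence $s\le s_1+Cq$, where $s_1=(1+\eta)qp^{-b}H^{b/a}$. Using (1) and the definition of $\beta$,
$$V_D\le CV_d+\beta s_1^\alpha\le\big(C+\beta(1+\eta)^2p^{-a}q^{\alpha-1}\big)V_d .$$
Let $q\to0$ and then $\eta\to0$. ∎

Finally we compare several precisions at once. Up to constant factors, one family of inequalities describes all value vectors of Markov models.

**Theorem 3.** *Fix $M\ge1$. For $\gamma\in(0,1]$, call a vector $(v_0,\dots,v_M)$ $\gamma$-admissible if $q\le v_0\le\dots\le v_M\le1$ and*
$$\prod_{i=1}^\nu v_{d_i}\ge\gamma\,q^{\nu-1}v_D^{\,\nu}\qquad\text{whenever }\ \sum_{i=1}^\nu(d_i+1)=D+1\le M+1 .$$

*(a) In every model, $(V_0,\dots,V_M)$ is $\gamma$-admissible with $\gamma=(2M+1)^{-1}(2M+2)^{-M-1}$.*

*(b) For every $\gamma$-admissible vector there is a finite-state model with $v_d/C\le V_d\le Cv_d$ for all $d\le M$. Here $C$ depends only on $M$ and $\gamma$.*

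*Proof.* Part (a). Put
$$L_i=\frac{2\nu V_{d_i}}{qV_D}\ge1,\qquad L=L_1\cdots L_\nu,\qquad F_i(n)=\sum_{j=n-d_i}^n\pi_n(j).$$
Let $\tau$ be a bounded stopping time. Let $\sigma$ be the minimum of $\tau$ and the first $n$ such that $F_i(n)>L_i\pi_n(n+1)$ for some $i$. Then $\mathbf EF_i(\sigma)\le V_{d_i}$, and
$$\mathbf P(|\theta-\tau|\le D)\le\mathbf P(\sigma-D\le\theta\le\sigma)+\mathbf E\,\rho_\sigma\mathbb I_{\{\sigma<\tau\}}+qD.$$
The second term is at most $\sum_iV_{d_i}/(qL_i)=V_D/2$. The third is at most $DV_{d_1}\le DLqV_D/2$.

On $\{\sigma=n\}$, Lemma A.1(ii) gives $\pi_n(j)\le L_i\pi_n(j+d_i+1)$ whenever $j+d_i<n$. Starting from $j\in[n-D,n]$, apply this with $i=1,2,\dots$ as long as it is allowed. Since $j+D+1>n$, the procedure halts at some $i\le\nu$, and then $\pi_n(j)\le L_1\cdots L_{i-1}F_i(n)$. So the first term is at most
$$(D+1)\sum_iL_1\cdots L_{i-1}V_{d_i}\le(D+1)LqV_D/2.$$
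Taking the supremum over $\tau$ yields $(2D+1)Lq\ge1$, which implies the required inequality.

Part (b). If $p<1/2$, all values lie in $[1/2,1]$ and any finite model will do. Let $p\ge1/2$ and fix $D\le M$. Put $L_m=v_{m-1}/(qv_D)$, so that $1\le L_1\le\dots\le L_{D+1}$.

Let $\omega_0=1$. For $1\le j\le D+1$, let $\omega_j$ be the maximum of $1/(L_{m_1}\cdots L_{m_\nu})$ over all ways of writing $j=m_1+\dots+m_\nu$ with positive integers. Lowering one part by one, or deleting a part equal to one, shows that $\omega$ is nonincreasing. Also $\omega_{j-m}\le L_m\omega_j$, and admissibility gives $\omega_{D+1}\le q/\gamma$.

Consider the run chain with $w_j=p^j\omega_j$ for $j\le D$ and $w_{D+1}=0$. For $d\ge D$ its value is $1$. For $d<D$, the numerator of $g_j$ is at most $(2d+1)L_{d+1}\omega_j$, and the denominator is at least $2^{-M}\gamma\omega_j/q$. In both cases the value is at most $Cv_d/v_D$.

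Take the disjoint union of these chains for $D=0,\dots,M$, and add a new initial state. Under both laws, the first transition selects the chain $D$ with probability $v_D/(M+1)$ and makes its first step. With the remaining probability it enters an additional absorbing state. That component has value $1-p^{2d+1}\le(2M+1)v_d$.

The selection is independent of $\theta$ and is known at time $1$, and stopping at time $0$ is never useful. Hence $V_d$ is the weighted average of the values of the components. It lies between $v_d/(M+1)$ and $Cv_d$. ∎

## 4. Example

We illustrate Theorem 1 for exact detection, $d=0$. Here $\kappa_0=q$ and $r_0=\kappa/q$.

**One step of delay.** Let $D=1$. From (3), $w_1=q(1-\kappa)/\kappa$, and $w_2\le0$ if and only if $q(1-\kappa)^2\le\kappa^2$. By Theorem 1(d), every model satisfies
$$V_0\ge\max\Big\{q,\frac{\sqrt q}{1+\sqrt q}\Big\}\,U_1,$$
and the constant is best possible for each $q$. For $q=0.01$ it equals $1/11$. The extremal transition matrices on $\{0,1,2\}$, before and after the change, are
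$$\begin{bmatrix}89/99&10/99&0\\1&0&0\\0&0&1\end{bmatrix},\qquad\begin{bmatrix}0&1&0\\0&0&1\\0&0&1\end{bmatrix}.$$
The first visit to state $2$ always occurs at time $\theta$ or $\theta+1$. Nevertheless, no rule stops exactly at $\theta$ with probability greater than $1/11$.

**Longer delays.** The rule $\tau=1$ ignores the data and stops at $\theta$ with probability $q$. We ask when sure detection within $D$ steps guarantees anything better. For $\kappa=q$, equation (3) gives
$$w_0=1,\qquad w_1=p,\qquad w_{j+1}=(1+p)w_j-w_{j-1}.$$
Write $q=4\sin^2\psi$ with $0<\psi<\pi/6$. The solution is $w_j=\cos((2j+1)\psi)/\cos\psi$. Hence
$$\kappa^*=q\quad\Longleftrightarrow\quad q\ge4\sin^2\frac{\pi}{4D+6}.$$
By Theorem 1(a), this is exactly the condition for a model with $V_D=1$ and $V_0=q$ to exist. In such a model the change is detected with certainty within $D$ steps, while the observations are of no use for exact detection. The least such $D$ is $\pi/(2\sqrt q)+O(1)$. For $q=0.01$ it equals $15$.

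## A. Lemmata

Parts (i) and (ii) of the first lemma are variants of the posterior formulas in the appendix of [8].

**Lemma A.1.** *The following hold almost surely.*

*(i) $\pi_n(n+j)=p^{j-1}q\rho_n$ for $j\ge1$.*

*(ii) For $0\le m\le n$ there is a random $c_{m,n}\ge0$, with $c_{n,n}=1$, such that $\pi_n(j)=c_{m,n}\pi_m(j)$ for all $j\le m+1$.*

*(iii) If $j\le n+1$ and $Z$ is a bounded measurable function of the trajectory, then*
$$\mathbf E(\mathbb I_{\{\theta=j\}}Z\mid\mathcal F_n)=\pi_n(j)\,\mathbf E^1_nZ.$$
*If $Z$ is $\mathcal F_{n+1}$-measurable, the indicator may be replaced by $\pi_{n+1}(j)$.*

*Proof.* Up to a normalizing factor independent of $j\ge1$, the probability $\pi_n(j)$ equals
$$p^{j-1}q\prod_{l=1}^{\min(j-1,n)}f^0_{X_{l-1}}(X_l)\prod_{l=j}^nf^1_{X_{l-1}}(X_l).$$
For $j>n$ the products do not depend on $j$, which gives (i). Passing from $m$ to $n$ multiplies the expression by the same factor for all $j\le m+1$, which gives (ii). Given $\theta=j\le n+1$, all transitions after time $n$ follow $f^1$. This and the tower property give (iii). ∎

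**Lemma A.2.** *Let $y_0=1$ and $y_1,\dots,y_n\ge0$, and suppose that $r_0y_{t+1}=\Delta_t(y)$ for $t<n$. Then $h_0\ge h_1\ge\dots\ge h_n$.*

*Proof.* We have $h_0=1\ge h_1$. Dividing the recurrence by $Y_t$ gives
$$r_0\frac{h_{t+1}}{1-h_{t+1}}=1-\kappa-\prod_{s=(t-d)^+}^t(1-h_s).$$
If $t\ge1$ and $h_0\ge\dots\ge h_t$, the product for $t$ is at least the product for $t-1$. Hence $h_{t+1}\le h_t$. ∎

**Lemma A.3.** *Put $k_j=\lceil j/a\rceil$, $N_0=1$ and $N_j=\binom{k_ja-j+k_j-1}{k_j-1}$ for $j\ge1$. Let $q\to0$ and $\kappa=qL$, where $qL^k\to\xi\in(0,\infty)$. Suppose that $z_0=1$ and $R_jz_{j+1}=\Delta_j(z)$, with each $R_j\in\{r_0,\dots,r_d\}$. Then*
$$L^{k_j}z_j\to N_j-\xi\,\mathbb I_{\{k_j=k\}},\qquad0\le j\le D+1.$$
*Moreover, $N_{D+1}=N$, and $N_j$ is strictly decreasing on each set $\{j:k_j=m\}$ with $m\ge2$.*

*Proof.* The last sentence is immediate from the formula for $N_j$.

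The number $N_j$ counts the ordered representations of $j$ as a sum of $k_j$ terms from $\{1,\dots,a\}$. Indeed, subtracting each term from $a$ gives $k_j$ nonnegative integers with sum $k_ja-j<a$. Let $m=k_{j+1}$. Classifying the representations of $j+1$ by their last term, we get
$$N_{j+1}=\sum_{l=(j-d)^+}^jN_l\,\mathbb I_{\{k_l=m-1\}}.$$
All other indices $l$ in this range have $k_l=m$.

We have $L\to\infty$, $R_j/L\to1$ and $\kappa L^{k-1}\to\xi$. Suppose that the limit formula holds up to an index $j\le D$. Then $\sum_{l\le j}z_l\to1$, and therefore
$$L^{m-1}\Delta_j(z)\to N_{j+1}-\xi\,\mathbb I_{\{m=k\}}.$$
This is the formula for $j+1$. ∎
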